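\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bell}{\mathcal{B}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Sens}{\mathcal{P}}
\newcommand{\Reach}{\mathcal{Q}_\delta}
\newcommand{\Ball}{\mathcal{K}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Span}{span}

\title{Deep Q-Learning on H\"older Spaces without Encoding Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
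We give a short proof of Qi's theorem on the width and the number of sensors with which a tensor-product DeepONet can follow the Bellman iterates of a uniformly elliptic controlled diffusion. The network is only ever applied to the terminal payoff and to its own outputs. These functions lie in a space whose dimension is of the order of the width, and that many point values determine them exactly. There is therefore no encoding error to estimate or to stabilize. Two of the three network hypotheses of the original theorem become unnecessary, and the sensor bound improves from a product of a state term and an action term to a sum. The H\"older estimate that fixes the dependence on the time step is derived from one Gaussian bound, without Schauder theory. As in the original, a capacity hypothesis on the architecture is assumed, and training is not analyzed.
\end{abstract}

\noindent\textbf{Keywords:} Q-Learning Theory, Value Iteration, DeepONet, Exact Sampling, Parabolic Smoothing.

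\section{Introduction}

Value-based reinforcement learning repeatedly approximates a Bellman update, and it is natural to ask how large a network must be to carry out these updates accurately. \citet{qi2026} answers this question for a uniformly elliptic diffusion with states in $\R^d$ and actions in $\R^{d_a}$, where each action is held for a time $\delta$. The main theorem of that paper states that a tensor-product DeepONet of width $O(W_*)$, reading its input at $O(m_*)$ sensors, follows all the Bellman iterates to within $\varepsilon$. Here
\begin{equation}\label{eq:qi}
W_*\coloneqq\varepsilon^{-\frac{d}{2+\alpha}}\delta^{-\gamma(\alpha)d}+(\varepsilon\delta)^{-d_a},
\qquad
m_*\coloneqq\varepsilon^{-\frac d2}\delta^{-\frac{3+\alpha}{4}d}\cdot(\varepsilon\delta)^{-d_a},
\qquad
\gamma(\alpha)\coloneqq\frac{3+\alpha}{2(2+\alpha)},
\end{equation}
and $\alpha\in(0,1)$ is a H\"older exponent. The theorem has three hypotheses on the network: a capacity bound, a monotone second-order reconstruction from quasi-uniform sensors, and a H\"older constraint on the learned functions.

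Much of the original argument is concerned with the sensors. Each iterate is treated as an arbitrary member of a H\"older ball, sampled on a grid and interpolated. This creates an encoding error at every step, and the interpolation must be prevented from amplifying the earlier errors. We choose the trunk of the network first and the sensors second. The network's iterates then lie in a known finite-dimensional space, and linear algebra recovers them without error.

\subsection{Main Contributions}

First, we prove the theorem of \citet{qi2026} from its hypotheses on the coefficients and its capacity hypothesis alone (Theorem~\ref{thm:main}). The argument needs no fill distances, quasi-uniform point sets, interpolation estimates, Lebesgue constants or exit-time bounds. The errors of the successive steps simply add.

Second, the same argument gives a stronger conclusion. It uses $O(W_*)$ sensors in place of $O(m_*)$, so the state and action costs are now added in the sensor count as well as in the width.

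Third, we prove the regularity estimate behind the exponent $\gamma(\alpha)$ directly (Theorem~\ref{thm:smoothing}). The original proof imports it from the Schauder theory of variable-coefficient equations. The coefficients are, however, already assumed there to be Lipschitz in the state, and then a Gaussian bound and Gronwall's inequality suffice.

\subsection{Literature Review}

The closest work is \citet{qi2026}, from which we take the model, the architecture, the capacity hypothesis and the form of the smoothing estimate. We know of no other proof of its main theorem. A qualitative predecessor is \citet{qi2025}, and \citet{blessing2026} iterate other neural operators to approximate convex monotone semigroups. Summing one-step errors under a nonexpansive operator is the standard analysis of approximate value iteration. Monotone averagers go back to \citet{gordon1995}, and the capacity hypothesis plays the role of a bound on the inherent Bellman error \citep{munos2008,zanette2020}.

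DeepONets were introduced by \citet{lu2021}, following \citet{chen1995}. \citet{lanthaler2022} split their error into encoding, approximation and reconstruction terms. It is classical that an $m$-dimensional space of functions is determined by $m$ point values; this underlies empirical interpolation \citep{barrault2004}. \citet{bartolucci2023} make exact recovery from discrete data a design principle for neural operators, including DeepONets, and show that it is preserved by composition. Our step is to apply this principle to the trunk space of an iterated Bellman network.

The tools in our regularity proof are also classical. They are the freezing of coefficients in Duhamel's formula, as used for instance by \citet{chaudru2021}, and the description of H\"older spaces by polynomial approximation \citep{campanato1964}. We also use the Lipschitz envelope of \citet{mcshane1934}.

\section{Preliminaries and Problem Formulation}

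\subsection{The Control Problem and the Bellman Iterates}

Fix $\alpha\in(0,1)$, a horizon $T=N\delta$ with $N$ a positive integer, and a compact action set $\Ac\subset\R^{d_a}$. While the action $a$ is held, the state follows
\[
dX_s=b(s,X_s,a)\,ds+\sigma(s,X_s,a)\,dw_s,
\]
where $w$ is a Brownian motion in $\R^d$. The running reward is $r$ and the terminal payoff is $g$.

\begin{assumption}[Coefficients]\label{ass:coeff}
The functions $b,\sigma,r$ are bounded and continuous on $[0,T]\times\R^d\times\Ac$, and Lipschitz in $(x,a)$ uniformly in time. The function $g$ is bounded and Lipschitz. For some $\nu>0$, $\Sigma\coloneqq\sigma\sigma^\top\ge\nu I$ everywhere.
\end{assumption}

These conditions are all assumed by \citet{qi2026}, who also requires H\"older continuity in time. Let $t_k=T-k\delta$. For $0\le k<N$ and a bounded measurable $V:\R^d\to\R$, put
\[
(U_kV)(x,a)\coloneqq\E\left[\int_{t_{k+1}}^{t_k}r(s,X_s,a)\,ds+V(X_{t_k})\,\Big|\,X_{t_{k+1}}=x\right].
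\]
The Bellman iterates are the functions on $\R^d\times\Ac$ given by
\[
Q^{(0)}(x,a)=g(x),\qquad V^{(k)}(x)=\sup_{a\in\Ac}Q^{(k)}(x,a),\qquad Q^{(k+1)}=U_kV^{(k)}.
\]
We approximate them on $\St\times\Ac$, where $\St\subset\R^d$ is compact with nonempty interior. We write $\|\cdot\|$ for the supremum norm on $\St\times\Ac$ and $\|\cdot\|_\infty$ for the supremum over the whole domain of a function. Constants $C$ may change from line to line, but do not depend on $\varepsilon$, $\delta$ or $k$.

\subsection{The Tensor-Product DeepONet}

Sensors $z_1,\dots,z_m\in\St\times\Ac$ define the sampling map $\Sens f=(f(z_1),\dots,f(z_m))$. A tensor-product DeepONet sends a vector of readings $v\in\R^m$ to the function
\[
\Net(v)=\beta_0(v)+\sum_{j=1}^p\beta_j(v)\,\tau_j,\qquad \tau_j(x,a)=\phi_j(x)\psi_j(a).
\]
The \emph{branch} $\beta$ is a feedforward network. The \emph{trunk} consists of a state network $\phi$ with smooth activations such as $\tanh$, and a ReLU action network $\psi$. We set $\tau_0=1$ for the bias term. \emph{Width} $W$ means that each hidden or output layer has at most $W$ units; in particular $p\le W$. The network's iterates are
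\[
\hat Q^{(0)}=g,\qquad \hat Q^{(k+1)}=\Net(\Sens\hat Q^{(k)}).
\]

\subsection{Two Standard Facts}

Apart from It\^o's formula and Gronwall's inequality, we quote two qualitative results.
\begin{enumerate}[label=(F\arabic*),wide]
\item\label{F1} \textbf{Kolmogorov's Equation} \citep[Chapter~2]{krylov1980}. Fix $a$ and $t'\le T$. Suppose that $b,\sigma,r,V$ and all their $x$-derivatives are bounded and continuous in $(t,x)$. Then the same holds for $u(t,x)=\E[\int_t^{t'}r(s,X_s,a)\,ds+V(X_{t'})\mid X_t=x]$, and $\partial_tu+\frac12\Tr(\Sigma D^2u)+b\cdot\nabla u+r=0$ for $t<t'$. This does not involve ellipticity.
\item\label{F2} \textbf{Universal Approximation} \citep{hanin2017,kidger2020}. A continuous map from a compact subset of $\R^n$ to $\R^{n'}$ is a uniform limit of ReLU networks with at most $n+n'+2$ units in each hidden layer.
\end{enumerate}

\section{Regularity of the Bellman Operator}

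This section identifies a class containing the Bellman targets and bounds its radius in the state and action variables.

\begin{lemma}[Lipschitz Propagation]\label{lem:lip}
There is a constant $c$ such that $\Lip(U_kV)\le e^{c\delta}(\Lip V+c\delta)$ for all bounded Lipschitz $V$, where the left side is the Lipschitz constant in $(x,a)$. Consequently, for $0\le k\le N$,
\[
\|Q^{(k)}\|_\infty\le M\coloneqq\|g\|_\infty+T\|r\|_\infty,
\qquad
\Lip V^{(k)}\le L\coloneqq e^{cT}(\Lip g+cT).
\]
\end{lemma}

\begin{proof}
The pair $Z_s=(X_s,a)$ solves an SDE with Lipschitz coefficients. Start two solutions from $z$ and $z'$ with the same Brownian motion. It\^o's formula and Gronwall's inequality give $\E|Z_s-Z'_s|^2\le e^{2c\delta}|z-z'|^2$ throughout the step. The first claim follows once $c$ also exceeds the Lipschitz constant of $r$. A supremum over $a$ increases neither the uniform norm nor the Lipschitz constant, so the other two claims follow by induction.
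\end{proof}

Let $\mathcal V$ be the set of functions $V:\R^d\to\R$ with $\|V\|_\infty\le M+1$ and $\Lip V\le L$. The \emph{reachable set}
\[
\Reach\coloneqq\bigl\{(U_kV)|_{\St\times\Ac}: V\in\mathcal V,\ 0\le k<N\bigr\}
\]
contains the restrictions of $Q^{(1)},\dots,Q^{(N)}$.

\begin{theorem}[Anisotropic Smoothing]\label{thm:smoothing}
Under Assumption~\ref{ass:coeff}, for all $V\in\mathcal V$ and $0\le k<N$,
\[
\sup_{a\in\Ac}\|(U_kV)(\cdot,a)\|_{C^{2,\alpha}(\R^d)}\le C\delta^{-\frac{1+\alpha}{2}},
\qquad
\sup_{x\in\R^d}\|(U_kV)(x,\cdot)\|_{C^{0,1}(\Ac)}\le C.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:smoothing}.
\end{proof}

\section{Universal Approximation Analysis}

\subsection{The Capacity Hypothesis}

The one network hypothesis that we retain is called ``Decoupled Network Capacity'' by \citet{qi2026}. We need only the following form of it.

\begin{assumption}[Trunk Capacity]\label{ass:capacity}
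Let $K_\St$ and $L_\Ac$ be upper bounds over $\Reach$ for the $C^{2,\alpha}$ norm in the state and the $C^{0,1}$ norm in the action. For each $\eta\in(0,1]$ there is a trunk of width at most
\[
C_{\rm net}\left[(K_\St/\eta)^{\frac d{2+\alpha}}+(L_\Ac/\eta)^{d_a}\right]
\]
such that every element of $\Reach$ is within $\eta$ of $\Span(\tau_0,\dots,\tau_p)$.
\end{assumption}

\begin{remark}[Comparison with the Original Hypothesis]
\citet{qi2026} assumes that a DeepONet of this width approximates every element of the Bellman image of a ball of bounded inputs. All outputs of a DeepONet lie in the span of its trunk, so this implies Assumption~\ref{ass:capacity}. (The radius of the ball affects only $C_{\rm net}$, because $U_k$ is affine.) We ask only for Lipschitz inputs, and we assume nothing about the branch. The original hypothesis also has the values $K_\St=C\delta^{-(1+\alpha)/2}$ and $L_\Ac=C$ written into it. If it is taken in that form, our proof does not need Theorem~\ref{thm:smoothing} at all.
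\end{remark}

\subsection{Main Theorem: No More Sensors than Width}

\begin{theorem}[Global Approximation of Bellman Iterates]\label{thm:main}
Suppose that Assumptions~\ref{ass:coeff} and~\ref{ass:capacity} hold. For every $\varepsilon\in(0,1]$ and $\delta=T/N$ there is a tensor-product DeepONet of width $W$ with $m$ sensors such that
\[
\max_{0\le k\le N}\|\hat Q^{(k)}-Q^{(k)}\|\le\varepsilon
\qquad\text{and}\qquad
m\le W\le C\left(\varepsilon^{-\frac d{2+\alpha}}\delta^{-\gamma(\alpha)d}+(\varepsilon\delta)^{-d_a}\right).
\]
In particular, $W=O(W_*)$ and $m=O(m_*)$ in the notation of \eqref{eq:qi}.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

As in the original, the network's target is the direct Bellman map. It is approximated uniformly over a ball of inputs in the trunk space; see \eqref{eq:onestep}. A single network serves for all steps, although the coefficients depend on time. Appendix~\ref{app:monotone} shows that the proof also covers the original choice of target, the Bellman map composed with a monotone reconstruction.

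\section{Conclusion}

An iterated DeepONet has to read only what it has itself written. Once the sensors are chosen for that purpose, the approximation theorem for Bellman iterates follows from the capacity of the trunk and the nonexpansiveness of the Bellman update. Parabolic smoothing enters only through the radius of the target class, and the sensor count is no larger than the width.

\appendix

\section{Proof of Theorem~\ref{thm:smoothing} (Anisotropic Smoothing)}\label{app:smoothing}

Write $R_zf$ for $f$ minus its second-order Taylor polynomial at $z$.

\begin{lemma}[Gaussian Bound]\label{lem:gauss}
Let $G$ be convolution with a centered Gaussian density whose covariance lies between $\kappa^{-1}\rho I$ and $\kappa\rho I$. Suppose that $F$ is continuous and that, for one point $z$, $|F(y)-F(z)|\le A|y-z|$ for all $y$. Then, with $C=C(d,\kappa)$ and for all $x$,
\[
|D^2GF(z)|\le CA\rho^{-\frac12},
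\qquad
|R_zGF(x)|\le CA\rho^{-\frac{1+\alpha}2}|x-z|^{2+\alpha}.
\]
\end{lemma}

\begin{proof}
Replacing $F(y)$ by $(F(z+\sqrt\rho\,y)-F(z))/(A\sqrt\rho)$, we may take $z=0$, $\rho=1$ and $|F(y)|\le|y|$. Differentiating the density gives $|D^jGF(x)|\le C(1+|x|)$ for $0\le j\le3$, which proves the first bound. The remainder is at most $C|x|^3$ for $|x|\le1$, by Taylor's theorem. It is at most $C|x|^2$ for $|x|\ge1$, by bounding its terms separately. In both cases it is at most $C|x|^{2+\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothing}]
The action bound follows from Lemma~\ref{lem:lip}. For the state bound, fix $k$ and $a$, and mollify $b,\sigma,r,V$ in $x$. This preserves their bounds and Lipschitz constants. The mollified data converge uniformly, so they are eventually elliptic with constant $\nu/2$, and the corresponding functions $U_kV$ converge uniformly by Gronwall's inequality. A $C^{2,\alpha}$ bound passes to uniform limits. We may therefore assume that \ref{F1} applies, provided our constants do not depend on the mollification.

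Measure time backwards from $t_k$, and let $u(t,x)$ be the expected payoff with time $t\in[0,\delta]$ to go. Then $u(\delta)=(U_kV)(\cdot,a)$ and
\[
\partial_tu=\tfrac12\Tr(\Sigma D^2u)+b\cdot\nabla u+r,\qquad u(0)=V.
\]
The proof of Lemma~\ref{lem:lip} gives $|u|+|\nabla u|\le C$. The function $H(t)\coloneqq1+\|D^2u(t)\|_\infty$ is bounded, by \ref{F1}.

\begin{enumerate}[label=(\roman*),wide]
\item \textbf{Freezing the Diffusion.}
Fix $z$, and let $G_{s,t}$ be centered Gaussian convolution with covariance $\int_s^t\Sigma(s',z)\,ds'$. Differentiating $G_{s,t}u(s)$ in $s$ gives Duhamel's formula
\begin{equation}\label{eq:duhamel}
u(t)=G_{0,t}V+\int_0^tG_{s,t}F_s\,ds,
\end{equation}
where $F_s\coloneqq\frac12\Tr\bigl((\Sigma(s,\cdot)-\Sigma(s,z))D^2u(s)\bigr)+b(s,\cdot)\cdot\nabla u(s)+r(s,\cdot)$. The first term of $F_s$ vanishes at $z$, and $\Sigma,b,r$ are bounded and Lipschitz. Hence
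\[
|F_s(y)-F_s(z)|\le CH(s)|y-z|,
\]
and Lemma~\ref{lem:gauss} applies to every term of \eqref{eq:duhamel}. By \ref{F1} we may differentiate under the integral.

\item \textbf{The Hessian.}
Since $z$ is arbitrary, the first bound of Lemma~\ref{lem:gauss} gives
\[
H(t)\le Ct^{-1/2}+C\int_0^t(t-s)^{-1/2}H(s)\,ds.
\]
Substitute this inequality into itself once and use $\int_0^t(t-s)^{-1/2}s^{-1/2}ds=\pi$ and $t\le T$. The result is $H(t)\le Ct^{-1/2}+C\int_0^tH(s)\,ds$. Gronwall's inequality yields $H(t)\le Ct^{-1/2}$.

\item \textbf{The H\"older Seminorm.}
The second bound of Lemma~\ref{lem:gauss} now shows that $f=u(\delta)$ satisfies $|R_zf(x)|\le K|x-z|^{2+\alpha}$ for all $x,z$, with
\[
K=C\delta^{-\frac{1+\alpha}2}+C\int_0^\delta(\delta-s)^{-\frac{1+\alpha}2}s^{-\frac12}\,ds\le C\delta^{-\frac{1+\alpha}2}.
\]
Let $h=|z-z'|>0$. The quadratic polynomial $q=R_{z'}f-R_zf$ has Hessian $D^2f(z)-D^2f(z')$, and $|q|\le9Kh^{2+\alpha}$ on the closed ball of radius $h$ about $z$. For a unit vector $e$,
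\[
h^2e^\top(D^2q)\,e=q(z+he)+q(z-he)-2q(z).
\]
Thus $|D^2f(z)-D^2f(z')|\le CKh^\alpha$. \qedhere
\end{enumerate}
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (Global Approximation)}\label{app:main}

\begin{proof}
Set $\eta=\varepsilon/(4N)=\varepsilon\delta/(4T)$.

\begin{enumerate}[label=(\roman*),wide]
\item \textbf{The Bellman Map on $\St\times\Ac$.}
The diffusion can leave $\St$, so an input must be extended before it is updated. For a bounded function $f$ on $\St\times\Ac$, let $V_{k,f}$ equal $\sup_af(\cdot,a)$ on $\St$ and $V^{(k)}$ outside $\St$. Put
\[
\bar V_{k,f}(x)\coloneqq\sup_{y\in\R^d}\bigl\{V_{k,f}(y)-L|x-y|\bigr\},
\qquad
\Bell_kf\coloneqq(U_k\bar V_{k,f})|_{\St\times\Ac}.
\]
The envelope $\bar V_{k,f}$ is $L$-Lipschitz and lies between $V_{k,f}$ and $\sup V_{k,f}$. It equals $V_{k,f}$ whenever that function is $L$-Lipschitz. Suprema and expectations are nonexpansive in the uniform norm, so
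\begin{equation}\label{eq:three}
\|\Bell_kf-\Bell_kf'\|\le\|f-f'\|,
\qquad
\Bell_kQ^{(k)}=Q^{(k+1)},
\qquad
\Bell_kf\in\Reach\ \text{ if }\|f\|\le M+1.
\end{equation}

\item \textbf{The Trunk and the Sensors.}
Take the trunk $\tau_1,\dots,\tau_p$ of Assumption~\ref{ass:capacity} at tolerance $\eta$. By Theorem~\ref{thm:smoothing}, its width $W_0$ satisfies
\[
p\le W_0\le C\left[\bigl(\delta^{-\frac{1+\alpha}2}/\eta\bigr)^{\frac d{2+\alpha}}+\eta^{-d_a}\right]\le CW_*.
\]
Let $E=\Span(g,\tau_0,\dots,\tau_p)\subset C(\St\times\Ac)$.

Since $\Bell_k$ depends on $k$, we add one trunk function $\chi\notin E$, scaled so that $\|\chi\|\le\eta$. Its coefficient will count the steps. It costs one unit per layer: take the action factor $1$ and the state factor $\tanh\circ\dots\circ\tanh(\lambda(x_1-\mu))$, with $\mu$ the first coordinate of an interior point of $\St$. As $\lambda\to\infty$ these functions have a discontinuous pointwise limit, so they cannot all lie in the finite-dimensional space $E$.

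The space $E\oplus\R\chi$ has dimension $m\le p+3$. Point evaluations span its dual, because only the zero function is annihilated by all of them. Choose $m$ of them that form a basis, and use these points as the sensors. Then, for $f\in E$, \emph{both $f$ and $k$ are linear functions of the readings $\Sens(f+k\chi)$.}

\item \textbf{The Branch.}
The ball $\Ball=\{f\in E:\|f\|\le M+1\}$ is compact. Cover it by finitely many open balls of radius $\eta$ with centers $e_i\in\Ball$, and take a subordinate continuous partition of unity $(\theta_i)$. By \eqref{eq:three} and the choice of trunk, there are vectors $c_{k,i}\in\R^{p+1}$ with $\|c_{k,i}\cdot\tau-\Bell_ke_i\|\le\eta$, where $\tau=(\tau_0,\dots,\tau_p)$. Since $\Bell_k$ is nonexpansive,
\[
c_k(f)\coloneqq\sum_i\theta_i(f)\,c_{k,i}
\qquad\text{satisfies}\qquad
\|c_k(f)\cdot\tau-\Bell_kf\|\le2\eta\quad(f\in\Ball).
\]
By step (ii), $\Sens(f+k\chi)\mapsto c_k(f)$ is a well-defined continuous map on the compact set of readings with $f\in\Ball$ and $k\in\{0,\dots,N-1\}$. Use \ref{F2} to approximate each coordinate to within $\eta/\sum_j\|\tau_j\|$. The number $k+1$ is a positive affine function of these readings, so one more ReLU unit per layer carries it exactly; we make it the coefficient of $\chi$.

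The branch has width at most $m+p+4$, so the whole network has width $W\coloneqq2W_0+7\ge m$. For all $f\in\Ball$ and $0\le k<N$,
\begin{equation}\label{eq:onestep}
\Net\bigl(\Sens(f+k\chi)\bigr)=f^++(k+1)\chi,
\qquad\text{where } f^+\in E\text{ and }\|f^+-\Bell_kf\|\le3\eta.
\end{equation}

\item \textbf{Adding the Errors.}
We claim that $\hat Q^{(k)}=f_k+k\chi$ with $f_k\in E$ and $\|f_k-Q^{(k)}\|\le3k\eta$. This holds for $k=0$ with $f_0=g$. If it holds for some $k<N$, then $f_k\in\Ball$, because $3k\eta\le1$. So \eqref{eq:onestep} and \eqref{eq:three} give
\[
\|f_{k+1}-Q^{(k+1)}\|\le3\eta+\|\Bell_kf_k-\Bell_kQ^{(k)}\|\le3(k+1)\eta.
\]
Hence $\|\hat Q^{(k)}-Q^{(k)}\|\le4k\eta\le\varepsilon$ for all $k\le N$.

Finally, $\xi=\varepsilon^{-1}\delta^{-(3+\alpha)/2}$ and $\zeta=(\varepsilon\delta)^{-d_a}$ are bounded below by positive constants, since $\varepsilon\le1$ and $\delta\le T$. Therefore $W\le CW_*$ and $W_*=\xi^{d/(2+\alpha)}+\zeta\le C\xi^{d/2}\zeta=Cm_*$. \qedhere
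\end{enumerate}
\end{proof}

\section{Discussion}

\subsection{Monotone Reconstruction}\label{app:monotone}

Our proof does not need a monotone reconstruction, but it can accommodate one. The reconstruction hypothesis of \citet{qi2026} provides a product grid with mesh sizes $h_\St,h_\Ac$, its sampling map $\Sens'$, and a positive linear reconstruction $\mathcal R$ of norm one such that
\[
\|\mathcal R\Sens'Q-Q\|\le C(K_\St h_\St^2+L_\Ac h_\Ac)\qquad(Q\in\Reach).
\]
Take $\eta=\varepsilon/(5N)$, and choose $h_\St^2\asymp\eta/K_\St$ and $h_\Ac\asymp\eta$ so that the right side is at most $\eta$. The grid then has $O(m_*)$ points. For $k\ge1$, replace $\Bell_k$ by $\Bell_k\mathcal R\Sens'$; we keep $\Bell_0$ because $g$ is only Lipschitz. The first and third properties in \eqref{eq:three} still hold, and the second holds up to an error $\eta$. Steps (ii) and (iii) are unchanged, and step (iv) gives the error bound $5k\eta\le\varepsilon$. The grid values of $f\in E$ are linear functions of our $m$ readings, so the grid need not even be added to the sensors.

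\subsection{The Role of the Exterior}

The definition of $\Bell_k$ uses $V^{(k)}$ only outside $\St$. Sensors in $\St\times\Ac$ do not observe that region, so its contribution is stored in the weights, just as $b$, $\sigma$ and $r$ are. This gives accuracy for the true whole-space iterates up to the boundary of $\St$, with no truncation error. The error recurrence of \citet{qi2026} treats the Bellman operator as acting directly on functions on the compact domain. Under any such convention one may take $\Bell_k$ to be that operator, take $\Reach$ to be its reachable set, and omit step (i), since the later steps use only the properties \eqref{eq:three} of $\Bell_k$.

\subsection{Limitations}

Assumption~\ref{ass:capacity} is a substantive hypothesis of the original theorem, and we do not prove it. The additive form of the width bound comes from it, here as there. Both theorems are existence statements in exact arithmetic, and neither bounds the depth or the size of the weights. Our sensors are adapted to the trunk. We do not claim that they are well conditioned under noise, or that they resolve inputs outside the space $E\oplus\R\chi$.

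\end{document}
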